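\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\cvar}{\operatorname{CVaR}}
\newcommand{\ce}{\operatorname{CE}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\on}{\operatorname{on}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\uS}{\underline{S}}
\newcommand{\defeq}{\triangleq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Confidence: Sharp Risk-Averse Prophet Inequalities\\ for Matroids and Downward-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

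\begin{document}

\maketitle

\begin{abstract}
We study prophet inequalities for a risk-averse decision maker who selects a feasible set of items with independent, nonnegative, integrable rewards of known distribution. For Conditional Value-at-Risk (CVaR), it is known that no constant guarantee exists when the policy and the prophet are evaluated at the same level \(\alpha<1\). For matroids, we determine how far the level must be relaxed: if the policy is evaluated at level \(\alpha^\gamma\), with \(\gamma\in[0,1]\), the optimal worst-case ratio tends to \(\min\{1/2,1-\gamma\}\) as \(\alpha\downarrow0\). One threshold policy attains this limit for all \(\gamma\) at once, even if the arrival order depends on the realized rewards. We also prove that the classical constant \(1/2\) holds on every matroid for the certainty equivalent of exponential utility, at every degree of risk aversion. For an arbitrary downward-closed constraint with a fixed, known order, risk aversion turns out to be equivalent to online contention resolution. The worst-case ratio of certainty equivalents lies between \(1-1/e\) and \(1\) times the optimal selectability, both constants are sharp, and a CVaR version holds up to absolute constants. The worst such ratio on \(n\) items is therefore \(\Theta(1/\sqrt n)\), although the risk-neutral loss is only polylogarithmic.
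\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

In expectation, an online policy facing independent rewards can secure half of the prophet's payoff. This holds when one item is selected \citep{KS78,SC84} and when the selected set must be independent in a matroid \citep{KW19}. \citet{Ji26} asked what remains of the single-item guarantee when payoffs are evaluated by their lower-tail CVaR, and proved that no constant is possible at any level \(\alpha<1\) without distributional assumptions. This leaves two questions. How much confidence must an online policy give up to recover a constant fraction of the prophet's value? And under which feasibility constraints can a risk-averse decision maker compete with the prophet at all? We answer the first for matroids, exactly in the high-confidence limit, and the second for every downward-closed constraint with a known arrival order. Rewards are independent, nonnegative and integrable, with no restriction on their shape.

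For matroids, value and confidence trade off linearly. Suppose the prophet earns at least \(x\) except with probability less than \(\alpha\). We construct a threshold policy that, simultaneously for all \(c\le1/2\), earns at least \(cx\) except with probability
\[
    \alpha^{1-c}\,e^{2\sqrt{\log(1/\alpha)}} .
\]
The bound does not depend on the matroid, the distributions or the arrival order, and the exponent \(1-c\) is optimal among all online policies. In terms of CVaR, the optimal ratio between a policy at level \(\alpha^\gamma\) and the prophet at level \(\alpha\) tends to \(\min\{1/2,1-\gamma\}\) as \(\alpha\downarrow0\) (Theorem~\ref{thm:tail}). Along the way we show that the constant \(1/2\) of \citet{KW19} holds for the certainty equivalent of every risk-averse exponential utility (Theorem~\ref{thm:ce}).

For general constraints, the answer is governed by a risk-neutral quantity. Let \(b\) be the best selectability of an online contention resolution scheme for the given constraint and order. Then the worst-case ratio of certainty equivalents lies in \([(1-1/e)b,\,b]\), and neither end can be improved. The best constant in a CVaR guarantee with a relaxed level is also of order \(b\) (Theorem~\ref{thm:general}). Contention resolution is a familiar sufficient tool for prophet inequalities in expectation; under risk aversion it becomes necessary. In particular, arbitrary constraints on \(n\) items cost a risk-averse decision maker a factor \(\Theta(\sqrt n)\) in the worst case, whereas they cost a risk-neutral one only \(O(\log^2n)\) \citep{Rub16}.

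Technically, the main difficulty is that a tail comparison needs an upper bound on the probability that the policy does badly and a matching \emph{lower} bound on the probability that the prophet does badly. Both events may be arbitrarily rare. We write each reward as the largest point of a Poisson process and balance the thresholds against an exponential version of the surplus. An exponential supermartingale then controls the policy. For the prophet, the Poisson representation ensures that the log-likelihood ratio of an exponential tilt has variance at most twice its mean, on every instance. Tuning the risk aversion and the thresholds together makes the two exponents match.

\subsection{Related Work}
\label{sec:related}

\noindent\textbf{Risk-aware prophet inequalities.}
The closest work is \citet{Ji26}, which treats one selected item. Besides the impossibility above, it gives an instance-dependent guarantee and a constant under an increasing-failure-rate-average condition. \citet{ELRRT22}, also motivated by risk aversion, study the expected ratio of the two payoffs. Submodular prophet inequalities \citep{RS17} cover expected concave utilities of the total reward. These criteria do not control rare bad outcomes: a constant fraction of the prophet's expected utility is compatible with receiving nothing half of the time. We know of no earlier comparison of lower-tail exponents or certainty equivalents for matroid prophet problems.

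\noindent\textbf{Matroid prophet inequalities.}
\citet{KW19} obtain \(1/2\) with adaptive thresholds. \citet{KP26} obtain it with fixed thresholds and a stricter direct sum of minors. \citet{MNV26} find such thresholds by minimizing a convex potential and extend the method to matchoids. \citet{ABHM26} prove \(1/2\) against an almighty adversary, who chooses the order after seeing all rewards. All of these guarantees are in expectation. The form of our policy comes from the last three papers, and so does the charging inequality in Lemma~\ref{lem:balance}; the rank-one balance condition goes back to \citet{SC84}. What is new is the surplus that we balance and the analysis of the two tails. Unlike those papers, we do not address running time.

\noindent\textbf{Contention resolution and other tools.}
\citet{FSZ21} introduced online contention resolution schemes, and \citet{LS18} showed by duality that they are equivalent to prophet inequalities against the ex-ante relaxation. We also use several established devices: Poissonization of rewards, as in \citet{Har25}; Cram\'er's change of measure \citep{DZ98}; and dynamic programming with exponential utility \citep{HM72}. The averaging that produces \(1-1/e\) is reminiscent of the randomized deviation of \citet{ST13} for first-price auctions.

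\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the risk criteria. Section~\ref{sec:matroid} proves the two matroid theorems. Section~\ref{sec:general} proves the equivalence with contention resolution and shows that the guarantees fail for unit-demand buyers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Risk Criteria and Notation}
\label{sec:prelim}

An instance consists of a downward-closed family \(\cF\) of subsets of \([n]\), containing all singletons, and independent, nonnegative, integrable rewards \(X_1,\ldots,X_n\) with known distributions. An online policy, possibly randomized, sees the rewards one at a time and accepts or rejects each item irrevocably, keeping its accepted set in \(\cF\). Its total reward is \(S\). For a vector \(p\ge0\), write \(p(I)=\sum_{i\in I}p_i\), and let \(P\) be the convex hull of the indicator vectors of the sets in \(\cF\). Put
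\[
    f(p)\defeq\max_{I\in\cF}p(I)=\max_{y\in P}\,p\cdot y,
    \qquad M\defeq f(X).
\]
Thus \(M\) is the prophet's payoff. For every \(p\ge0\),
\begin{equation}
    M\le f(p)+\sum_i(X_i-p_i)_+ .
    \label{eq:dual}
\end{equation}

For an integrable \(Z\ge0\), a level \(\alpha\in(0,1]\) and a risk aversion \(\lambda>0\), define
\begin{gather*}
    Q_Z(u)\defeq\inf\{z:\pr{Z\le z}\ge u\},\qquad
    \cvar_\alpha(Z)\defeq\frac1\alpha\int_0^\alpha Q_Z(u)\,du,\\
    \ce_\lambda(Z)\defeq-\frac1\lambda\log\E{e^{-\lambda Z}} .
\end{gather*}
We have \(\cvar_\alpha(Z)\le Q_Z(\alpha)\) and \(\pr{Z<Q_Z(\alpha)}\le\alpha\). The \emph{certainty equivalent} \(\ce_\lambda\) is monotone and is additive over independent summands. It is at most \(\E Z\) and tends to \(\E Z\) as \(\lambda\downarrow0\). Jensen's inequality gives \(e^{-\lambda\cvar_\alpha(Z)}\le\alpha^{-1}\int_0^\alpha e^{-\lambda Q_Z(u)}du\le\alpha^{-1}\E{e^{-\lambda Z}}\), which is the standard bound \citep{AJ12}
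\begin{equation}
    \cvar_\alpha(Z)\ge\ce_\lambda(Z)-\frac{\log(1/\alpha)}{\lambda}.
    \label{eq:evar}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Risk-Averse Matroid Prophet Inequalities}
\label{sec:matroid}

\noindent\textbf{Setup.}
In this section \(\cF\) is the family of independent sets of a matroid \(\cN\). The optimal CVaR ratio at a pair of levels is
\[
    R(\alpha,\beta)\defeq\inf\ \sup_{S}\ \frac{\cvar_\beta(S)}{\cvar_\alpha(M)} .
\]
The infimum is over matroid instances with \(\cvar_\alpha(M)>0\) and a fixed, known order, and the supremum is over all online policies. The impossibility result of \citet{Ji26} says that \(R(\alpha,\alpha)=0\) for \(\alpha<1\).

\noindent\textbf{Threshold policies.}
A threshold policy fixes in advance a matroid \(\hN\) whose independent sets lie in \(\cF\), and for each item a region \(T_i\) of the form \((\tau_i,\infty)\) or \([\tau_i,\infty)\), with \(\tau_i\in[0,\infty]\). Item \(i\) is \emph{eligible} if \(X_i\in T_i\). The policy accepts an eligible item whenever its accepted set stays independent in \(\hN\). In any order, it ends with a basis of the eligible set in \(\hN\). Its payoff is therefore at least
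\[
    \uS\defeq\min\{X(B): B\text{ is a basis of the eligible set in }\hN\}.
\]
Guarantees for \(\uS\) hold even when the order is chosen after all rewards are seen.

\subsection{Main Results: A Sharp Trade-off between Value and Confidence}

\begin{theorem}[One half at every degree of risk aversion]
\label{thm:ce}
For every matroid instance and every \(\lambda>0\), there is a threshold policy with
\[
    \ce_\lambda(\uS)\ge\tfrac12\ce_\lambda(M).
\]
For each \(\lambda\), the constant \(1/2\) cannot be improved by any online policy, even with a known order.
\end{theorem}

\begin{theorem}[Optimal CVaR trade-off]
\label{thm:tail}
For every matroid instance and every \(\alpha\in(0,1)\), there is a threshold policy such that, for all \(\gamma\in[0,1]\),
\begin{equation}
    \cvar_{\alpha^\gamma}(\uS)\ge
    \min\left\{\frac12,\ 1-\gamma-\frac{2}{\sqrt{\log(1/\alpha)}}\right\}Q_M(\alpha).
    \label{eq:tail}
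\end{equation}
Moreover, for every \(\gamma\in[0,1]\),
\begin{equation}
    \lim_{\alpha\downarrow0}R(\alpha,\alpha^\gamma)=\min\{1/2,\ 1-\gamma\}.
    \label{eq:limit}
\end{equation}
\end{theorem}

\begin{remark}[One item versus many]
For a single selection, accepting the first reward of at least \(Q_M(\alpha)\) gives \(\cvar_{2\alpha}(S)\ge Q_M(\alpha)/2\), so doubling the level suffices. For matroids it does not. Since \(R\) is nondecreasing in its second argument, \eqref{eq:limit} implies that \(R(\alpha,C\alpha)\to0\) as \(\alpha\downarrow0\) for every constant \(C\). On the other hand, relaxing the level to \(\sqrt\alpha\) recovers the full risk-neutral constant in the limit.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ce}}

The proof uses two lemmas from Subsection~\ref{sec:technical}. By Lemma~\ref{lem:reduce}, we may assume that each \(X_i\) has finite support and that \(0<\pr{X_i=0}<1\).

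\paragraph{Step 1: Poisson representation.}
For each positive value \(v\) in the support of \(X_i\), let
\[
    \nu_{iv}\defeq\log\frac{\pr{X_i\le v}}{\pr{X_i<v}}\in(0,\infty),
\]
and let \(Z_{iv}\) be independent Poisson variables with means \(\nu_{iv}\). Telescoping gives \(\exp(-\sum_{v>x}\nu_{iv})=\pr{X_i\le x}\) for \(x\ge0\). We may therefore take \(X_i=\max\{v:Z_{iv}\ge1\}\), with \(\max\emptyset=0\). The policy does not use the variables \(Z_{iv}\).

\paragraph{Step 2: Balanced thresholds.}
Define the surplus functions
\begin{equation}
    h_i(p)\defeq\frac1\lambda\sum_v\nu_{iv}\bigl(1-e^{-\lambda(v-p)_+}\bigr),\qquad p\ge0 .
    \label{eq:h}
\end{equation}
They are continuous and nonincreasing, with \(h_i(0)>0\). Call \((\tau,y)\in(0,\infty)^n\times P\) \emph{balanced} if
\begin{equation}
    \tau\cdot y=f(\tau)
    \qquad\text{and}\qquad
    \tau_iy_i=h_i(\tau_i)\quad\text{for all }i .
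    \label{eq:balanced}
\end{equation}
Lemma~\ref{lem:balance} provides a balanced pair and a matroid \(\hN\), whose independent sets lie in \(\cF\), such that
\begin{equation}
    \sum_{i\in\cl(A)}h_i(\tau_i)\le\tau(A)
    \qquad\text{for every $A$ independent in }\hN .
    \label{eq:charge}
\end{equation}
Here \(\cl\) is the closure in \(\hN\). We use the threshold policy with this matroid and \(T_i=(\tau_i,\infty)\). Put
\[
    V\defeq f(\tau)=\sum_ih_i(\tau_i),\qquad
    W\defeq\sum_{i,v}Z_{iv}(v-\tau_i)_+ .
\]
By \eqref{eq:dual} and the Poisson moment generating function,
\begin{equation}
    M\le V+W,\qquad \E{e^{-\lambda W}}=e^{-\lambda V}.
    \label{eq:prophet}
\end{equation}
In particular, \(\ce_\lambda(M)\le2V\). The guarantee will follow once we prove
\begin{equation}
    \ce_\lambda(\uS)\ge V .
    \label{eq:policy}
\end{equation}

\paragraph{Step 3: A fixed scan that bounds every order.}
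List the pairs \((i,v)\) with \(v>\tau_i\) in a fixed order of nondecreasing \(v\), and scan the list starting from \(A=\emptyset\). A pair is \emph{open} if \(i\notin\cl(A)\) when it is reached. If it is open and \(Z_{iv}\ge1\), add \(i\) to \(A\).

For an eligible item \(i\), let \(X_i^-\le X_i\) be the smallest \(v>\tau_i\) with \(Z_{iv}\ge1\). Item \(i\) can be added only at the pair \((i,X_i^-)\), since it lies in \(\cl(A)\) from then on. The scan is thus the greedy algorithm for a minimum-weight basis of the eligible set under the weights \(X^-\). Hence the final set \(A\) satisfies
\begin{equation}
    X^-(A)\le\uS .
    \label{eq:scan}
\end{equation}

\paragraph{Step 4: An exponential supermartingale.}
For a listed pair, write \(\nu=\nu_{iv}\) and \(a=e^{-\lambda(v-\tau_i)}\in(0,1)\), and set
\[
    \xi_{iv}\defeq
    \begin{cases}
        1,&\text{if the pair is not open},\\
        e^{\nu(1-a)},&\text{if it is open and }Z_{iv}=0,\\
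        a,&\text{if it is open and }Z_{iv}\ge1 .
    \end{cases}
\]
Whether the pair is open is determined by the earlier Poisson variables. Given those variables, the mean of \(\xi_{iv}\) at an open pair is
\[
    e^{-\nu a}+a(1-e^{-\nu})\le1,
\]
because convexity gives \(e^{-\nu a}\le1-a+ae^{-\nu}\). Therefore \(\E{\prod\xi_{iv}}\le1\).

We now bound the product on each sample path. If \(i\) lies outside the closure of the final set \(A\), then all its listed pairs were open and had \(Z_{iv}=0\), so together they contribute \(e^{\lambda h_i(\tau_i)}\). The pairs at which items were added contribute \(e^{-\lambda(X^-(A)-\tau(A))}\). All other factors are at least one. By \eqref{eq:charge} and \eqref{eq:scan},
\[
    \frac1\lambda\log\prod\xi_{iv}
    \ge V-\sum_{i\in\cl(A)}h_i(\tau_i)+\tau(A)-X^-(A)
    \ge V-\uS .
\]
Thus \(\E{e^{\lambda(V-\uS)}}\le1\), which is \eqref{eq:policy}.

\paragraph{Step 5: Tightness.}
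Take the classical instance in which one of two items may be selected. The first has reward \(\delta\). The second has reward \(\delta/\varepsilon\) with probability \(\varepsilon\) and zero otherwise. Every policy has \(\ce_\lambda(S)\le\E S\le\delta\), while \(\ce_\lambda(M)/\delta\to2-\varepsilon\) as \(\delta\downarrow0\). Now let \(\varepsilon\downarrow0\). \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Write \(L=\log(1/\alpha)\). To prove \eqref{eq:tail}, we again apply Lemma~\ref{lem:reduce} and use the construction above. We may assume that \(L>4\) and \(Q_M(\alpha)>0\), since otherwise the right-hand side of \eqref{eq:tail} is nonpositive. Then \(\pr{M=0}<\alpha\), that is,
\[
    \bar\nu\defeq\sum_{i,v}\nu_{iv}>L .
\]

\paragraph{Step 1: Choice of the risk aversion.}
For \(\lambda>0\), take a balanced pair for the functions \eqref{eq:h}, and define
\[
    u_{iv}\defeq\lambda(v-\tau_i)_+,\qquad
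    K(\lambda)\defeq\sum_{i,v}\nu_{iv}\bigl(1-e^{-u_{iv}}-u_{iv}e^{-u_{iv}}\bigr).
\]
If \(h_i(\tau_i)=0\), then \(u_{iv}=0\) for all \(v\). So by Lemma~\ref{lem:balance}(ii), \(K(\lambda)\) does not depend on the choice of balanced pair. Since singletons are feasible,
\begin{equation}
    \tau_i\le f(\tau)=V\le\bar\nu/\lambda .
    \label{eq:taubound}
\end{equation}

The function \(K\) is continuous. Indeed, if \(\lambda_j\to\lambda>0\), the corresponding balanced pairs are bounded by \eqref{eq:taubound}. Any limit point satisfies \eqref{eq:balanced} at \(\lambda\), and its thresholds are positive because \(h_i(0)>0\). It is therefore balanced, and \(K(\lambda_j)\to K(\lambda)\).

As \(\lambda\downarrow0\), every \(u_{iv}\) tends to zero, so \(K(\lambda)\to0\). As \(\lambda\to\infty\), \eqref{eq:taubound} gives \(u_{iv}\ge\lambda v-\bar\nu\to\infty\), so \(K(\lambda)\to\bar\nu>L\). We can thus fix \(\lambda\) with
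\[
    K\defeq K(\lambda)=(\sqrt L-1)^2,
    \qquad\text{so that}\qquad K+2\sqrt K=L-1 .
\]
We use the policy of Theorem~\ref{thm:ce} for this \(\lambda\), which does not depend on \(\gamma\). Put
\[
    D\defeq\lambda V-K=\sum_{i,v}\nu_{iv}u_{iv}e^{-u_{iv}}\ge0 .
\]

\paragraph{Step 2: An upper bound on the prophet's quantile.}
Let \(\Lambda\defeq\lambda(V-W)=\lambda V-\sum u_{iv}Z_{iv}\). By \eqref{eq:prophet}, \(d\widetilde{\mathbb P}=e^{\Lambda}\,d\mathbb P\) defines a probability measure. Under it the \(Z_{iv}\) are independent Poisson variables with means \(\nu_{iv}e^{-u_{iv}}\). Hence, under \(\widetilde{\mathbb P}\), the variable \(\Lambda\) has mean \(\lambda V-D=K\) and variance
\[
    \sum_{i,v}\nu_{iv}u_{iv}^2e^{-u_{iv}}\le2K,
\]
where we used \(u^2/2\le e^u-1-u\). By Chebyshev's inequality, the event \(G=\{|\Lambda-K|\le2\sqrt K\}\) has \(\widetilde{\mathbb P}(G)\ge1/2\). Therefore
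\[
    \pr G=\widetilde{\mathbb E}\bigl[e^{-\Lambda}\mathbf 1_G\bigr]
    \ge\tfrac12e^{-K-2\sqrt K}=\tfrac e2\,\alpha\ge\alpha .
\]
On \(G\), \eqref{eq:prophet} gives \(\lambda M\le2\lambda V-\Lambda\le K+2\sqrt K+2D\le L+2D\). It follows that
\begin{equation}
    \lambda\,Q_M(\alpha)\le L+2D .
    \label{eq:quantile}
\end{equation}

\paragraph{Step 3: Positive guarantee.}
Let \(c\) be the minimum in \eqref{eq:tail}; we may assume \(c>0\). By \eqref{eq:evar} and \eqref{eq:policy}, and then \eqref{eq:quantile},
\[
    \lambda\cvar_{\alpha^\gamma}(\uS)
    \ge K+D-\gamma L
    \ge\Bigl(1-\gamma-\frac2{\sqrt L}\Bigr)L+\frac12\cdot2D
    \ge c\,(L+2D)
    \ge c\,\lambda\,Q_M(\alpha).
\]
This proves \eqref{eq:tail}. Since \(Q_M(\alpha)\ge\cvar_\alpha(M)\), it also proves the lower bound in \eqref{eq:limit}.

\paragraph{Step 4: Tightness of \(1/2\).}
Take the direct sum of \(m\) independent copies of the two-item instance above, with \(\delta=1\). Every policy has \(\cvar_\beta(S)\le\E S\le m\). By the law of large numbers, \(M/m\to2-\varepsilon\) in \(L^1\), so \(\cvar_\alpha(M)/m\to2-\varepsilon\). Hence \(R(\alpha,\beta)\le1/2\) for all \(\alpha\) and \(\beta\).

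\paragraph{Step 5: Tightness of \(1-\gamma\).}
The \emph{ladder instance} with parameters \(m\) and \(\lambda\) has \(m\) parts, and at most one item may be selected from each part. Each part has one item at each level \(j=1,\ldots,m\). An item at level \(j\) has reward zero with probability \(e^{-\lambda/m}\), and reward \(j/m\) otherwise. Items arrive level by level, in increasing order.

The largest reward \(Y\) in a part satisfies \(\pr{Y\le j/m}=e^{-\lambda(1-j/m)}\) for \(j=0,\ldots,m\). Summing over these values gives \(\E{e^{-\lambda Y}}\le(m+1)e^{-\lambda}\), so
\begin{equation}
    \ce_\lambda(M)\ge m-\frac{m\log(m+1)}\lambda .
    \label{eq:ladder}
\end{equation}
Fix \(\gamma\in(0,1)\) and \(m>\gamma^{-2}\), and take \(\lambda=L/(\gamma m)\). By \eqref{eq:evar} and \eqref{eq:ladder},
\begin{equation}
    \cvar_\alpha(M)\ge(1-\gamma)m-o(1)\qquad\text{as }\alpha\downarrow0 .
    \label{eq:hardM}
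\end{equation}

Let \(s=1-\sqrt{\gamma^2-1/m}\) and \(z=s^2m\), and consider any online policy. Suppose its accumulated reward first reaches \(z\) at an item of level \(j\), and write \(v=j/m\). At that moment the accumulated reward is less than \(z+1\). All rewards so far are at most \(v\), so at most \(m-z/v\) parts are unused. Each of these has at most \(m-j+1\) items still to come. Conditionally on the history, all those items are zero with probability at least
\[
    \exp\Bigl(-\lambda m\Bigl(1-\frac{s^2}v\Bigr)\Bigl(1-v+\frac1m\Bigr)\Bigr)
    \ge\exp\Bigl(-\lambda m\Bigl((1-s)^2+\frac1m\Bigr)\Bigr)
    =\alpha^\gamma .
\]
The inequality uses \((1-s^2/v)(1-v)=1+s^2-v-s^2/v\le(1-s)^2\). In that event the policy earns nothing more. If the accumulated reward never reaches \(z\), then \(S<z\). Thus every policy satisfies
\begin{equation}
    \pr{S\le s^2m+1}\ge\alpha^\gamma ,
    \label{eq:hardS}
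\end{equation}
and so \(\cvar_{\alpha^\gamma}(S)\le s^2m+1\). Together with \eqref{eq:hardM}, this gives
\[
    \limsup_{\alpha\downarrow0}R(\alpha,\alpha^\gamma)\le\frac{s^2+1/m}{1-\gamma}.
\]
As \(m\to\infty\), we have \(s\to1-\gamma\), so the right-hand side tends to \(1-\gamma\). The case \(\gamma=0\) is covered by Step 4, and \(\gamma=1\) follows by monotonicity in the second level. \qed

\begin{corollary}[Optimal failure exponent]
\label{cor:failure}
For every matroid instance and \(\alpha\in(0,1)\), the policy of Theorem~\ref{thm:tail} satisfies
\[
    \pr{\uS<c\,Q_M(\alpha)}\le\alpha^{1-c}e^{2\sqrt{\log(1/\alpha)}}
    \qquad\text{for all }c\in[0,1/2].
\]
Conversely, if \(0<1-c<\gamma<1\), then for all small enough \(\alpha\) there is a partition matroid instance on which every online policy has \(\pr{S<c\,Q_M(\alpha)}\ge\alpha^\gamma\).
\end{corollary}

\begin{proof}
Apply \eqref{eq:tail} with \(\gamma=1-c-2/\sqrt L\); if this number is negative, the bound exceeds one. For the converse, choose \(m\) with \(s^2+1/m<c(1-\gamma)\), and combine \eqref{eq:hardM} with \eqref{eq:hardS}.
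\end{proof}

\subsection{Technical Lemmas}
\label{sec:technical}

The first lemma adapts the risk-neutral constructions of \citet{KP26}, \citet{MNV26} and \citet{ABHM26} to general surplus functions. We include a proof because the continuity argument above needs part (ii).

\begin{lemma}[Balanced thresholds]
\label{lem:balance}
Let \(h_i:[0,\infty)\to[0,\infty)\) be continuous and nonincreasing, with \(h_i(0)>0\).
\begin{enumerate}
\item[(i)] A balanced pair, in the sense of \eqref{eq:balanced}, exists.
\item[(ii)] If \((\tau,y)\) and \((\tau',y')\) are balanced, then for each \(i\), either \(\tau_i=\tau_i'\) or \(h_i(\tau_i)=h_i(\tau_i')=0\).
\item[(iii)] For every balanced pair, some matroid \(\hN\) whose independent sets lie in \(\cF\) satisfies \eqref{eq:charge}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), consider on \((0,\infty)^n\) the function
\[
    \Psi(\tau)=f(\tau)-\sum_i\int_1^{\tau_i}\frac{h_i(p)}p\,dp .
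\]
It is convex because \(h_i(p)/p\) is nonincreasing. We have \(f(\tau)\ge\sum_i\tau_i/n\), and \(t/n-\int_1^th_i(p)p^{-1}dp\) tends to \(+\infty\) both as \(t\downarrow0\) and as \(t\to\infty\). Hence \(\Psi\) has a minimizer \(\tau\). There the vector with coordinates \(y_i=h_i(\tau_i)/\tau_i\) is a subgradient of \(f\). This means that \(y\in P\) and \(\tau\cdot y=f(\tau)\).

For (ii), the optimality of \(y\) and \(y'\) gives \((\tau-\tau')\cdot(y-y')\ge0\). The \(i\)th term of this sum is
\[
    (\tau_i-\tau_i')\Bigl(\frac{h_i(\tau_i)}{\tau_i}-\frac{h_i(\tau_i')}{\tau_i'}\Bigr)\le0 ,
\]
so every term vanishes. The claim follows because \(h_i(p)/p\) is strictly decreasing as long as it is positive.

For (iii), let \(E_1,\ldots,E_k\) be the level sets of \(\tau\) in decreasing order of value. Put \(F_0=\emptyset\) and \(F_l=E_1\cup\cdots\cup E_l\), and let
\[
    \hN=\bigoplus_{l=1}^k(\cN|F_l)/F_{l-1}.
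\]
By the greedy theorem, the bases of \(\hN\) are exactly the bases of \(\cN\) of maximum \(\tau\)-weight. Since \(\tau>0\) and \(\tau\cdot y=f(\tau)\), the vector \(y\) is a convex combination of their indicator vectors. Let \(B\) be such a basis, and let \(A\) be independent in \(\hN\). In the \(l\)th summand, the set \(B\cap\cl(A)\cap E_l\) is independent and is spanned by \(A\cap E_l\), so it has at most \(|A\cap E_l|\) elements. As \(\tau\) is constant on each \(E_l\), we get \(\tau(B\cap\cl(A))\le\tau(A)\). Averaging over \(B\) gives \(\sum_{i\in\cl(A)}\tau_iy_i\le\tau(A)\), which is \eqref{eq:charge}.
\end{proof}

\begin{lemma}[Reduction to finite supports]
\label{lem:reduce}
It suffices to prove the guarantee of Theorem~\ref{thm:ce} and the guarantee \eqref{eq:tail} when each \(X_i\) has finite support and \(0<\pr{X_i=0}<1\).
\end{lemma}

\begin{proof}
Let \(\phi_j(x)=\min\{j,2^{-j}\lfloor2^jx\rfloor\}\) and \(X_i^{(j)}=\phi_j(X_i)\mathbf 1\{U_i>1/j\}\), where the \(U_i\) are uniform on \([0,1]\), independent of each other and of the rewards. Items with \(X_i^{(j)}=0\) almost surely can be deleted and declared never eligible. The special case then supplies a threshold policy \((\hN_j,T^{(j)})\) with the desired guarantee for \(X^{(j)}\).

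The indicator of \(\phi_j^{-1}(T_i^{(j)})\) is nondecreasing. By Helly's selection theorem, there is a subsequence along which \(\hN_j\) is a fixed matroid \(\hN\) and, for each \(i\), these indicators converge pointwise to the indicator of an upper set \(T_i\). This defines a threshold policy for \(X\). Almost surely, its eligible set equals that of the \(j\)th policy on \(X^{(j)}\) for all large \(j\) in the subsequence.

Hence \(\uS^{(j)}\to\uS\) and \(M^{(j)}\to M\) almost surely, and all these variables are dominated by \(\sum_iX_i\). Their certainty equivalents and CVaRs therefore converge. If \(x<Q_M(\alpha)\), then \(\limsup_j\pr{M^{(j)}\le x}\le\pr{M\le x}<\alpha\). Thus \(\liminf_jQ_{M^{(j)}}(\alpha)\ge Q_M(\alpha)\), and both guarantees pass to the limit.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Risk Aversion and Online Contention Resolution}
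\label{sec:general}

\noindent\textbf{Setup.}
Now \(\cF\) is any downward-closed family containing the singletons, and the items arrive in the known order \(1,\ldots,n\). The \emph{risk-averse ratio} \(r(\cF)\) is the largest \(r\) such that, for all reward distributions and all \(\lambda>0\), some online policy has \(\ce_\lambda(S)\ge r\ce_\lambda(M)\). We call \(c\in(0,1)\) a \emph{CVaR constant} of \(\cF\) if, for all reward distributions and all \(\alpha\in(0,1)\), some online policy has
\[
    \cvar_{\alpha^c}(S)\ge c\,\cvar_\alpha(M).
\]

\noindent\textbf{Selectability.}
For \(y\in P\) and \(w\ge0\), let each item \(i\) be active independently with probability \(y_i\). It pays \(w_i\) if active and zero otherwise. Let \(\on(w,y)\) be the best \emph{expected} online payoff in this instance, and let \(b(\cF)\) be the largest \(b\) such that
\[
    \on(w,y)\ge b\;w\cdot y\qquad\text{for all }y\in P,\ w\ge0 .
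\]
By linear programming duality \citep{LS18}, \(b(\cF)\) is the optimal selectability of an online contention resolution scheme for this order. That is, it is the largest \(b\) such that, for every \(y\in P\), some online rule selects a feasible set of active items containing each \(i\) with probability at least \(by_i\). Our proofs use only the first description.

\subsection{Main Result: An Equivalence with Sharp Constants}

\begin{theorem}[Characterization of risk-averse guarantees]
\label{thm:general}
For every downward-closed family \(\cF\) containing the singletons, with a fixed, known order:
\begin{enumerate}
\item[(i)] \((1-1/e)\,b(\cF)\le r(\cF)\le b(\cF)\).
\item[(ii)] The number \(b(\cF)/8\) is a CVaR constant of \(\cF\), and every CVaR constant is at most \(2b(\cF)\).
\end{enumerate}
Neither constant in (i) can be improved uniformly over all families.
\end{theorem}

\begin{remark}[Applications]
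The theorem converts every contention resolution scheme into a risk-averse guarantee. For example, \citet[Theorem~1.1]{MNV26} prove that \(b(\cF)\ge1/(k+1)\) for \(k\)-matchoids. These include intersections of \(k\) matroids and, for \(k=2\), matchings with edge arrivals. For these constraints, \(r(\cF)\ge(1-1/e)/(k+1)\).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write \(b=b(\cF)\) and \(r=r(\cF)\).

\emph{Step 1: Comparison of two dynamic programs.}
Fix the rewards and \(\lambda\), and let \(H_i(p)\defeq\ce_\lambda((X_i-p)_+)\) for \(p\ge0\). Set \(\Phi_{n+1}=0\). For feasible \(A\subseteq[i-1]\), set \(\Phi_i(A)=\Phi_{i+1}(A)\) if \(A\cup\{i\}\notin\cF\), and otherwise
\[
    \Phi_i(A)=\ce_\lambda\bigl(\max\{\Phi_{i+1}(A),\ X_i+\Phi_{i+1}(A\cup\{i\})\}\bigr).
\]
Since \(e^{-\lambda S}\) is a product over the accepted items, backward induction shows that \(\Phi\defeq\Phi_1(\emptyset)\) is the largest possible value of \(\ce_\lambda(S)\), and that a deterministic policy attains it.

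The recursion applies the map \((a,a')\mapsto\ce_\lambda(\max\{a,X_i+a'\})\), which is nondecreasing in both arguments. By downward closure, it is only applied at points with \(a\ge a'\), where it equals \(a+H_i(a-a')\). The same statements hold for the risk-neutral recursion that computes \(\on(w,y)\), with \(y_i(w_i-p)_+\) in place of \(H_i(p)\). Backward induction therefore gives
\begin{align}
    H_i(p)\ge y_i(w_i-p)_+\ \text{ for all $i$ and }p\ge0
    &\quad\Longrightarrow\quad\Phi\ge\on(w,y),
    \label{eq:compare-ge}\\
    H_i(p)\le y_i(w_i-p)_+\ \text{ for all $i$ and }p\ge0
    &\quad\Longrightarrow\quad\Phi\le\on(w,y).
    \label{eq:compare-le}
\end{align}

\emph{Step 2: The lower bound on \(r\).}
The function \(H_i\) need not be convex, so we replace it by
\[
    g_i(p)\defeq\int_0^1H_i(p/u)\,du\le H_i(p).
\]
Since \(H_i\) is continuous and decreases to zero, \(H_i(p)=\mu_i((p,\infty))\) for a finite measure \(\mu_i\) on \((0,\infty)\). Then \(g_i(p)=\int(1-p/v)_+\,\mu_i(dv)\), which is continuous and convex and tends to zero.

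By \eqref{eq:dual} and independence, \(\ce_\lambda(M)\le f(p)/u+\sum_iH_i(p_i/u)\) for all \(p\ge0\) and \(u>0\). Integrating over \(u\in[1/e,1]\) gives
\[
    (1-1/e)\ce_\lambda(M)\le f(p)+\sum_ig_i(p_i).
\]
Take the infimum over \(p\ge0\). As \(P\) is compact and convex, the minimax theorem \citep{Sion58} yields a point \(y\in P\) with
\[
    (1-1/e)\ce_\lambda(M)\le\sum_i\rho_i,
    \qquad\text{where}\quad
    \rho_i\defeq\inf_{p\ge0}\{py_i+g_i(p)\}.
\]
If \(y_i=0\), then \(\rho_i=0\), so we can write \(\rho_i=w_iy_i\) with \(w\ge0\). The definition of \(\rho_i\) and the nonnegativity of \(g_i\) give \(H_i(p)\ge g_i(p)\ge y_i(w_i-p)_+\). By \eqref{eq:compare-ge},
\[
    \Phi\ge\on(w,y)\ge b\;w\cdot y\ge(1-1/e)\,b\,\ce_\lambda(M).
\]

\emph{Step 3: The upper bound on \(r\).}
Fix \(y\in P\) and \(w\ge0\) with \(U\defeq w\cdot y>0\). For each \(\lambda\), choose rewards with
\[
    \pr{X_i\le p}=e^{-\lambda y_i(w_i-p)_+},\qquad p\ge0 .
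\]
Since \(\E{e^{-\lambda(X_i-p)_+}}\ge\pr{X_i\le p}\), the hypothesis of \eqref{eq:compare-le} holds. On the other hand, \(M\ge\sum_iy_iX_i\) because \(y\in P\), and direct integration gives \(\E{e^{-\lambda y_iX_i}}=(1+\lambda y_iw_i)e^{-\lambda y_iw_i}\). Therefore
\begin{equation}
    \Phi\le\on(w,y),\qquad
    \ce_\lambda(M)\ge U-\frac1\lambda\sum_i\log(1+\lambda y_iw_i)=U-o(1)
    \label{eq:linear}
\end{equation}
as \(\lambda\to\infty\). Hence \(\on(w,y)\ge rU\), which proves \(r\le b\).

\emph{Step 4: The CVaR guarantee.}
Let \(c=b/8\), so that \(r\ge5c\) by Step 2. We may assume \(\cvar_\alpha(M)>0\). Put
\[
    t=Q_M(\alpha),\qquad
    \theta=\frac{\cvar_\alpha(M)}t\in(0,1],\qquad
    \ell=\log\frac1\alpha+\theta,\qquad
    \lambda=\frac{\ell/2+\log2}t .
\]
Integrating the quantile function gives \(\E{M\wedge t}=(1-a)t\), where \(a=\alpha(1-\theta)\le e^{-\ell}\). Write \(\zeta=e^{-\ell/2}\), so that \(a\le\zeta^2\) and \(e^{-\lambda t}=\zeta/2\). By convexity of the exponential on \([0,t]\),
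\[
    \E{e^{-\lambda M}}\le a+(1-a)e^{-\lambda t}
    \le\zeta^2+(1-\zeta^2)\frac\zeta2
    =\zeta-\frac\zeta2(1-\zeta)^2\le\zeta .
\]
Thus \(\ce_\lambda(M)\ge\ell/(2\lambda)\). By \eqref{eq:evar}, the optimal policy for \(\ce_\lambda\) satisfies
\[
    \cvar_{\alpha^c}(S)\ge\frac{5c\ell}{2\lambda}-\frac{c\ell}\lambda
    =\frac{3ct\,\ell}{\ell+2\log2}
    \ge\frac{3ct\,\theta}{1+2\log2}
    \ge c\,\cvar_\alpha(M).
\]
The middle inequality uses \(\ell\ge\theta\) and \(\theta\le1\).

\emph{Step 5: The CVaR converse.}
Let \(c\) be a CVaR constant. Take the rewards of Step 3 and the level \(\alpha=e^{-\lambda U/2}\). By \eqref{eq:evar} and \eqref{eq:linear}, \(z\defeq c\,\cvar_\alpha(M)\ge cU/2-o(1)\). Some policy has \(\cvar_{\alpha^c}(S)\ge z\), and hence \(\pr{S<z}\le\alpha^c\). For this policy,
\[
    \E{e^{-\lambda S}}\le e^{-\lambda cU/2}+e^{-\lambda z}.
\]
Therefore \(\on(w,y)\ge\Phi\ge cU/2-o(1)\). Letting \(\lambda\to\infty\) gives \(b\ge c/2\).

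\emph{Step 6: Sharpness of the constants in (i).}
If all sets are feasible, then \(r=b=1\). For the other constant, take the \(m^2\) items of the ladder instance, in the same order, but allow any \(m\) of them to be selected. For a uniform matroid of rank \(m\), \citet{Ala14} proves that \(b\ge1-1/\sqrt{m+3}\). It thus suffices to show that \(r\le1-1/e+1/m\).

The constraint has been relaxed, so \eqref{eq:ladder} still holds. Take a deterministic policy attaining \(\Phi\). Let \(S_j\) be its reward after level \(j\) when all items up to that level are nonzero, with \(S_0=0\). The nonzero items are exactly those up to level \(j\) with probability at least \(e^{-\lambda(m-j+\eta)}\), where \(\eta=-(m^2/\lambda)\log(1-e^{-\lambda/m})\). Hence \(\Phi\le S_j+m-j+\eta\). With \(d\defeq m+\eta-\Phi\ge0\), this gives \(S_j\ge(j-d)_+\).

When all items are nonzero, the policy accepts \(\sum_j(m/j)(S_j-S_{j-1})\) items, and this number is at most \(m\). Summation by parts shows that the sum is nondecreasing in each of \(S_1,\ldots,S_m\). Consequently,
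\[
    1\ge\sum_{j=1}^m\frac{(j-d)_+-(j-1-d)_+}j
    \ge\int_d^m\frac{dv}{v+1}
    =\log\frac{m+1}{d+1}.
\]
So \(d\ge m/e-1\), that is, \(\Phi\le(1-1/e)m+1+\eta\). As \(\lambda\to\infty\), we have \(\eta\to0\) and \(\ce_\lambda(M)\to m\), which completes the proof.
\end{proof}

\begin{remark}[Source of the equivalence]
In Step 3, bad outcomes for the prophet require low rewards across a whole fractional solution \(y\). Bad outcomes for the policy require low rewards only on the items it is still willing to accept. Strong risk aversion charges each outcome the logarithm of its probability, and these charges add up across items just as expected surpluses do. The prophet's certainty equivalent then reaches the ex-ante value \(w\cdot y\), while the policy's stays at most \(\on(w,y)\).
\end{remark}

\subsection{Two Separations from the Risk-Neutral Theory}

In expectation, every downward-closed constraint on \(n\) items admits a ratio of \(\Omega(1/\log^2n)\) \citep{Rub16}. Under risk aversion the worst-case loss is polynomial.

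\begin{corollary}[Arbitrary constraints]
\label{cor:sqrt}
With a fixed, known order, the minimum of \(r(\cF)\) over downward-closed families on \(n\) items lies between \(1/(8\sqrt n)\) and \(2/\lfloor\sqrt n\rfloor\). The best CVaR constant valid for all these families is also \(\Theta(1/\sqrt n)\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:general}, it suffices to show that the minimum of \(b(\cF)\) lies between \(1/(5\sqrt n)\) and \(2/\lfloor\sqrt n\rfloor\). Both bounds follow from standard arguments.

Given \(w\) and \(y\), call item \(i\) heavy if \(y_i\ge1/\sqrt n\) and light otherwise. Split \(w\cdot y=U_{\rm h}+U_{\rm l}\) accordingly. Drawing a feasible set with marginals \(y\) and accepting its items earns \(\sum_iw_iy_i^2\ge U_{\rm h}/\sqrt n\). Alternatively, mark each active light item with probability \(1/(2\sqrt n)\) and accept the first marked item. The expected number of marks is at most \(1/2\), so this earns at least \(U_{\rm l}/(4\sqrt n)\). The better of the two rules earns at least \(w\cdot y/(5\sqrt n)\).

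For the upper bound, let \(k=\lfloor\sqrt n\rfloor\). Form \(k\) disjoint groups of \(k\) items, and put each leftover item in a group of its own. Call a set feasible if it lies inside one group. Take \(w_i=1\), with \(y_i=1/k\) on the first \(k\) groups and \(y_i=0\) elsewhere. Then \(w\cdot y=k\). The first acceptance commits a policy to one group, so \(\on(w,y)\le2\).
\end{proof}

The second separation concerns independent unit-demand buyers. Each buyer arrives with a vector of values, possibly correlated across goods, and may be assigned one unsold good. Here \(S\) is the welfare of the online assignment and \(M\) is the optimal welfare. The ratio \(1/2\) holds in expectation \citep{FGL15}, but no constant survives risk aversion. Independence across items is therefore essential in Theorem~\ref{thm:general}.

\begin{proposition}[No constant for unit-demand buyers]
\label{prop:unit}
For every integer \(k\ge2\), there are a unit-demand market with a fixed order and a number \(\beta_0>0\) such that \(M\ge(k-1)k^k\) surely, while every online policy has \(\pr{S\le2k^k}\ge\beta_0\). Hence \(\cvar_\beta(S)\le\frac2{k-1}\cvar_\alpha(M)\) for all \(\alpha\) and all \(\beta\le\beta_0\).
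\end{proposition}

\begin{proof}
Let \(m_j=k^{k-j}\) for \(j=1,\ldots,k\), and \(m_{k+1}=0\). There are \(m_1\) goods, and the buyers arrive in \(k\) stages. Stage \(j\) has \(m_j\) buyers. Each of them draws a uniformly random set of \(m_j\) goods, values those goods at \(k^j\), and values the rest at zero.

The prophet can serve the stages in reverse. While fewer than \(m_j\) goods are assigned, any unserved buyer of stage \(j\) wants a free good. So \(m_j-m_{j+1}\) buyers of stage \(j\) can be served, and \(M\ge\sum_j(m_j-m_{j+1})k^j\ge(k-1)k^k\).

Now fix a policy. At the start of stage \(j\), designate a set of \(m_j\) goods, consisting of sold goods whenever enough have been sold. With probability \(\beta_0=\prod_j\binom{m_1}{m_j}^{-m_j}\), every buyer draws the designated set of her stage. On this event, let \(j^\star\) be the first stage \(j\) after which at least \(m_{j+1}\) goods are sold. Each earlier stage \(j\) yields less than \(m_{j+1}k^j=k^{k-1}\). Stage \(j^\star\) yields at most \(k^k\), and later stages yield nothing. Thus \(S\le2k^k\).
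\end{proof}

\end{document}
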